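# A sharp bound on the singular part of a dependent tail-free process

Claude

*Autonomous unpublished manuscript*

## Summary

A dependent tail-free process with Gaussian log-odds almost surely has a density at any fixed predictor value if its variances are summable over the levels of the tree. We determine how far this property extends to all predictor values at once. Suppose that the covariance functions depend only on the level, and that the expected supremum of a level $j$ process is at most $W_j$, a nondecreasing subexponential sequence. Let $K$ be the supremum of the positive integers $k$ for which $\sum_j\exp(-W_j/k^{1/2})$ converges, or zero if there are none. If $K$ is finite then, almost surely, every conditional distribution is an absolutely continuous measure plus at most $K$ atoms. Stationary examples attain $K$ atoms on a dense set of predictor values, and have singular continuous parts when $K$ is infinite. If the covariance functions may vary within a level, the sharp condition for absolute continuity is instead $\sum_jW_j^2<\infty$. The results are applied to linear processes with growing designs and to Ornstein–Uhlenbeck processes with shrinking ranges.

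*Some key words:* Absolute continuity; Bayesian nonparametrics; Density regression; Exceptional set; Gaussian process; Polya tree.

## 1. Introduction

Let $G_x$ denote the distribution of a real response at a predictor value $x\in\mathcal X$. A prior for density regression should generate collections $\{G_x:x\in\mathcal X\}$ whose members all have densities, and the finite approximations used to fit it should be accurate throughout $\mathcal X$. Neither property can be checked one predictor value at a time. When $\mathcal X$ is uncountable, an event that has probability zero at every fixed $x$ may still occur at some $x$ in almost every realization.

Jara & Hanson (2011) constructed $G_x$ on a binary tree of partitions, modelling the log-odds of each split by a Gaussian process in $x$. Related priors were developed by Trippa et al. (2011), Hanson et al. (2012) and Flores & Müller (2024). At a fixed $x$, absolute continuity follows from the criteria of Kraft (1964) and Metivier (1971). Jara & Hanson (2011) obtained densities at all $x$ for linear log-odds with a fixed design, in their Proposition 4, and continuity in total variation for linear processes with finitely many levels, in their Proposition 5. For the general process, their continuity result concerns only the probabilities of partition sets. Iturriaga et al. (2024) studied continuity for dependent Dirichlet processes. In probability theory, exceptional parameter values have been studied for percolation and random sequences (Häggström et al., 1997; Benjamini et al., 2003), and families of cascades with a finite-dimensional parameter were treated by Biggins (1992) and Alberts & Rifkind (2014). We know of no earlier sharp condition for the simultaneous absolute continuity of tail-free measures.

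We give such a condition for the logistic link and summable variances, together with examples showing that it cannot be weakened. The direct approach replaces each Gaussian process by its supremum, and requires the expected suprema to be square summable over levels. This is optimal if every node may have its own covariance function. If the nodes of each level share a covariance function, as they do in the default specification of Jara & Hanson (2011), the answer is very different. The expected suprema may then diverge as fast as $\log j+\log\log j$, although not as fast as $\log j+2\log\log j$. Beyond this boundary, absolute continuity fails one atom at a time: growth at rate $a\log j$ permits fewer than $a^2$ atoms and no other singular part.

## 2. Simultaneous absolute continuity

### 2·1. Dependent tail-free processes

The nodes of level $j\geq1$ are the binary strings $\epsilon$ of length $j-1$. We identify a string with the cylinder of infinite sequences that begin with it, and write $u|j$ for the first $j$ digits of $u\in\{0,1\}^\infty$. Let $h(t)=1/(1+e^{-t})$, let $\mathcal X$ be a separable metric space, and let $G_\theta$ be a distribution with positive Lebesgue density on $\mathbb R$.

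**Definition 1.** *Let $\{\eta_\epsilon\}$ be independent zero-mean Gaussian processes on $\mathcal X$ with bounded continuous paths. Define probability measures $\mu_x$ on $\{0,1\}^\infty$ by*
$$
\mu_x(\epsilon0)=h\{\eta_\epsilon(x)\}\mu_x(\epsilon),\qquad \mu_x(\epsilon1)=h\{-\eta_\epsilon(x)\}\mu_x(\epsilon).
$$
*The dependent tail-free process consists of the images $G_x$ of $\mu_x$ under $u\mapsto G_\theta^{-1}(\sum_ju_j2^{-j})$. It is homogeneous if all nodes of the same level have the same covariance function.*

This is the process of Jara & Hanson (2011), with logistic link and partitions at the dyadic quantiles of $G_\theta$. Working with sequences only adds a convention: an atom at an eventually constant sequence is placed at the corresponding partition point or at $\pm\infty$. The map in Definition 1 is one-to-one outside a countable set and sends the fair-coin measure $P_0$ to $G_\theta$. It therefore suffices to decompose $\mu_x$ with respect to $P_0$.

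Let $G_x^J$ be the partially specified version obtained by setting the log-odds to zero at levels beyond $J$. We call the process *regular* if, almost surely,
$$
\sup_{x\in\mathcal X}\|G_x-G_x^J\|_{\rm TV}\longrightarrow0\qquad(J\to\infty),
$$
where $\|G-G'\|_{\rm TV}=\sup_B|G(B)-G'(B)|$. Each $G_x^J$ has a density and is continuous in $x$ in total variation. A regular process inherits both properties, at all $x$ simultaneously.

### 2·2. A bound on the singular part

Taking maxima over the nodes of level $j$, define
$$
\sigma_j^2=\max_\epsilon\,\sup_x\operatorname{var}\{\eta_\epsilon(x)\},\qquad w_j=\max_\epsilon E\Big\{\sup_x\eta_\epsilon(x)\Big\}.
$$
We assume Kraft's condition in the form
$$
\sum_{j=1}^\infty\sigma_j^2<\infty. \tag{1}
$$
The usual choice is $\sigma_j^2=2/(cj^2)$, where $c>0$ is a precision parameter. For a positive nondecreasing sequence $W=(W_j)$, put
$$
K(W)=\sup\Big\{k\in\{1,2,\ldots\}:\sum_{j=1}^\infty\exp(-W_j/k^{1/2})<\infty\Big\},
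$$
with $K(W)=0$ if the set is empty. Our main result is proved in Appendices A–C.

**Theorem 1.** *Consider a homogeneous process satisfying (1). Suppose that $w_j\leq W_j$, where $W$ is positive and nondecreasing, $\log W_j=o(j)$ and $K=K(W)<\infty$. Then:*

*(i) almost surely, for every $x\in\mathcal X$, $G_x$ is the sum of an absolutely continuous measure and at most $K$ atoms;*

*(ii) if $K=0$, that is, if $\sum_je^{-W_j}=\infty$, the process is regular.*

No stationarity is required, and the dimension of $\mathcal X$ is unrestricted. If $W_j=a\log j$ for large $j$, then $K$ is the largest integer strictly below $a^2$. In general, $K=\infty$ exactly when $W_j/\log j\to\infty$.

The formula for $K$ has a simple explanation. An atom requires $\sum e^{-|\eta_\epsilon(x)|}$ to converge along its branch. Every node of level $j$ may come close to $W_j$ somewhere in $\mathcal X$, but at any single $x$ the atypical part of the whole vector of log-odds has Euclidean norm at most $W_j$. If $k$ branches share this amount, one of them receives at most $W_j/k^{1/2}$. Most of the proof is devoted to excluding singular continuous parts. The conclusion resembles the concentration-compactness principle of Lions (1985), in which an energy bound confines loss of compactness to atoms.

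## 3. A class of extremal processes

### 3·1. Homogeneous processes

The bound is attained for every admissible sequence $W$, however small the variances. The construction is given in Appendix D.

**Theorem 2.** *Let $\mathcal X=[0,1]$, let $\sigma_j>0$ satisfy (1), and let $W$ be positive and nondecreasing with $K=K(W)\geq1$. There is a homogeneous process whose level $j$ log-odds are stationary random trigonometric polynomials, with variance $\sigma_j^2$ and $w_j\leq W_j$, such that almost surely, for a dense set of $x$:*

*(i) $G_x$ has at least $K$ atoms, if $K<\infty$;*

*(ii) $G_x$ has a nonzero singular continuous part, if $K=\infty$.*

*The map $x\mapsto G_x$ is discontinuous in total variation at each of these points.*

Propositions 4 and 5 of Jara & Hanson (2011) therefore cannot be extended to the fully specified general process by any condition on the positive variances alone, even for analytic sample paths. The example in (ii) has $w_j=0$ at infinitely many levels. Hence the condition $\sum_je^{-w_j}=\infty$ is insufficient without a monotone majorant.

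### 3·2. Covariance functions that vary within a level

The marginal law of $G_x$ does not reveal whether the nodes of a level share a covariance function. The boundary for simultaneous absolute continuity nevertheless depends strongly on this. The two parts of the next result are proved in Appendices C and D, respectively.

**Theorem 3.** *(i) Every process satisfying (1) and $\sum_jw_j^2<\infty$ is regular, whether or not it is homogeneous.*

*(ii) Let $\sigma_j>0$ satisfy (1), and let $W_j\geq0$ satisfy $\sum_jW_j^2=\infty$. There is a process on $[0,1]$ whose level $j$ log-odds are stationary random trigonometric polynomials, with variance $\sigma_j^2$ and $w_j\leq W_j$, such that almost surely $G_x$ is purely singular for a dense set of $x$.*

## 4. Applications

### 4·1. Processes with uniformly controlled increments

Proposition 1 of Jara & Hanson (2011) deduces continuity of the partition probabilities from a common bound on the increments of the Gaussian processes. Under (1), the same bound gives the conclusions of their Propositions 4 and 5 without linearity or truncation. The proof is in Appendix C.

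**Proposition 1.** *Let $\mathcal X\subset\mathbb R^q$ be bounded. Suppose that (1) holds and that, for some $C,\gamma>0$,*
$$
E\{\eta_\epsilon(x)-\eta_\epsilon(x')\}^2\leq C\|x-x'\|^\gamma
$$
*for all $\epsilon$, $x$ and $x'$. Then the process is regular, whether or not it is homogeneous.*

### 4·2. Linear processes with growing designs

A linear process can be made more flexible by using more basis functions at deeper levels. At level $j$, let $\eta_\epsilon(x)=d_j(x)^{\rm T}\beta_\epsilon$, where $d_j:\mathcal X\to\mathbb R^{r_j}$ is continuous and the $\beta_\epsilon$ have a common zero-mean normal law. The following result, proved in Appendix E, says how fast $r_j$ may grow.

**Proposition 2.** *Suppose that $\sigma_j^2\leq2/(cj^2)$ and that, for some $\kappa>0$ and all large $j$,*
$$
r_j\leq\kappa cj^2(\log j)^2/2.
$$
*Almost surely, every $G_x$ is an absolutely continuous measure plus fewer than $\kappa$ atoms. If $\kappa\leq1$, the process is regular. For every $\kappa>1$ there is such a process, with smooth designs on $[0,1]$, for which the largest integer below $\kappa$ is almost surely attained on a dense set of $x$.*

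### 4·3. Ornstein–Uhlenbeck processes

Theorems 1 and 2 describe the worst case over covariance functions. For Ornstein–Uhlenbeck processes, which Jara & Hanson (2011) suggest for longitudinal and spatial data, different levels also compete for the same exceptional predictor values. The boundary then moves, as shown in Appendix F.

**Proposition 3.** *Let $\mathcal X=[0,1]$, and let the level $j$ covariance function be $2(cj^2)^{-1}\exp(-\lambda_j|x-x'|)$, where*
$$
\log\lambda_j=\kappa cj^3(\log j)^2/12,\qquad\kappa>0.
$$
*Almost surely, every $G_x$ is an absolutely continuous measure plus at most $\kappa$ atoms, and for each positive integer $k<\kappa$ there are at least $k$ atoms on a dense set of $x$. If $\kappa<1$, the process is regular.*

## 5. Discussion

By Fubini's theorem, the exceptional predictor values in our examples form a Lebesgue null set. They do not affect the likelihood at a fixed design. They matter for statements about the whole collection, including uniform approximation by a finite tree. The positive results show that such statements are safe for specifications far richer than a fixed linear design. They also hold under any posterior that is absolutely continuous with respect to the prior, and under mixtures for which the hypotheses hold conditionally on the hyperparameters.

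We have treated only the logistic link, whose tails determine the series defining $K$. We have not settled whether exactly $\kappa$ atoms occur in Proposition 3 when $\kappa$ is an integer. A criterion for an arbitrary given sequence of covariance functions also remains open; Proposition 3 shows that it must involve more than $\sigma_j$ and an upper bound on $w_j$.

## Appendix A. A Gaussian inequality

We use two standard facts about zero-mean separable Gaussian processes with bounded paths (Adler & Taylor, 2007, Ch. 2). The Sudakov–Fernique inequality states that $E\sup\zeta\leq E\sup\zeta'$ if every increment of $\zeta$ has variance at most that of the corresponding increment of $\zeta'$. Borell's inequality states that, if all variances of $\zeta$ are at most $\sigma^2$, then $\operatorname{pr}(\sup\zeta>E\sup\zeta+\sigma t)\leq e^{-t^2/2}$ for $t>0$.

For a set $S$ of nodes, write $\|\eta_S\|^2=\sum_{\epsilon\in S}\eta_\epsilon^2$. For $1\leq s\leq2^{j-1}$, put $\psi_j(s)=s\log(2^{j+1}/s)$. This function increases with $s$ and satisfies
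$$
\max(s,\,j\log2)\leq\psi_j(s)\leq2js.
$$

**Lemma 1.** *Suppose that $E\sup_x\|\eta_S(x)\|\leq U_j+v_j|S|^{1/2}$ for every set $S$ of level $j$ nodes. Then, almost surely, for all large $j$, all such nonempty $S$ and all $x$,*
$$
\|\eta_S(x)\|\leq U_j+(v_j+3\sigma_j)\psi_j(|S|)^{1/2}.
$$
*The hypothesis holds in each of the following cases:*

*(a) for a homogeneous process, with $U_j=w_j$ and $v_j=\sigma_j$;*

*(b) for any process, with $U_j=0$ and $v_j=2w_j+3\sigma_j$;*

*(c) under the conditions of Proposition 1, with $U_j$ constant and $v_j=2^{1/2}\sigma_j$.*

*Proof.* The variable $\sup_x\|\eta_S(x)\|$ is the supremum of $\zeta(x,a)=\sum_{\epsilon\in S}a_\epsilon\eta_\epsilon(x)$ over $x$ and unit vectors $a$. The variances of $\zeta$ are at most $\sigma_j^2$, and there are at most $\exp\{\psi_j(s)\}$ sets of size $s$. By Borell's inequality, the conclusion fails at level $j$ with probability at most
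$$
\sum_s\exp\{-7\psi_j(s)/2\}\leq2^{-2j}.
$$
The Borel–Cantelli lemma gives the first assertion.

Case (a) is the Chevet–Gordon inequality (Gordon, 1985), whose proof we recall. If $V$ is the common covariance function, then
$$
E\{\zeta(x,a)-\zeta(x',a')\}^2=E\{\eta_\epsilon(x)-\eta_\epsilon(x')\}^2+V(x,x')\|a-a'\|^2 .
$$
Since $V(x,x')\leq\sigma_j^2$, we may compare $\zeta$ with $\eta_\epsilon(x)+\sigma_ja^{\rm T}Z$, where $Z$ is an independent standard normal vector.

For (b), let $M=\sup_x|\eta_\epsilon(x)|$. Bounding $M$ by the absolute value at one point plus the range gives $E(M)\leq\sigma_j+2w_j$. Borell's inequality then gives $\{E(M^2)\}^{1/2}\leq2w_j+3\sigma_j$. Sum the second moments over $S$ and apply Jensen's inequality.

For (c), boundedness of $\mathcal X$ lets us assume $\gamma\leq1$ after enlarging $C$. The increment variance of $\zeta$ is at most $2C\|x-x'\|^\gamma+2\sigma_j^2\|a-a'\|^2$. Compare $\zeta$ with $B(x)+2^{1/2}\sigma_ja^{\rm T}Z$, where $B$ is a fractional Brownian field with increment variance $2C\|x-x'\|^\gamma$, which has finite expected supremum on $\mathcal X$. ∎

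## Appendix B. Excluding singular continuous parts

This appendix is deterministic. Let $\mathcal M$ be a family of probability measures on $\{0,1\}^\infty$, each described by finite log-odds $(\eta_\epsilon)$. Write $\mu^J$ for the truncation of $\mu$ at level $J$, and $\eta_j(u)=\eta_{u|(j-1)}$ for the log-odds met by $u$ at level $j$. Because $\log(1+z)\geq z/2$ on $[0,1]$,
$$
\mu(u|n)\leq\prod_{j\leq n}h\{|\eta_j(u)|\}\leq\exp\Big\{-\frac12\sum_{j\leq n}e^{-|\eta_j(u)|}\Big\}. \tag{2}
$$

We use two conditions, each required to hold uniformly over $\mathcal M$. The first is that, for nonnegative sequences with $\log(1+W_j)=o(j)$ and $\sum_j\tau_j^2<\infty$,
$$
\|\eta_S\|\leq W_j+\tau_j\psi_j(|S|)^{1/2} \tag{3}
$$
for all large $j$ and all nonempty sets $S$ of level $j$ nodes. The second is that, for some constant $A$ and infinitely many $m$,
$$
\sum_{m<j\leq4m}\|\eta_{S_j}\|^2\leq m\{A(\log m)^2+k\} \tag{4}
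$$
for every $k\geq1$ and all sets $S_j$ of at most $k$ level $j$ nodes.

**Lemma 2.** *Under (3) and (4), no member of $\mathcal M$ has a singular continuous part with respect to $P_0$. If also $\sup_{\mu\in\mathcal M}\sup_u\mu(u|m)\to0$, then $\sup_{\mu\in\mathcal M}\|\mu-\mu^J\|_{\rm TV}\to0$.*

*Proof.* Fix $\mu\in\mathcal M$ and a large $m$ satisfying (4), and put $n=4m$.

*Step 1: heavy cylinders lie almost entirely on boundedly many branches.* Let $l\in\{m,2m\}$ and $0<t\leq m/10$. Suppose that $k$ distinct cylinders of length $l$ each contain a cylinder of length $2l$ with mass at least $e^{-t}$. On each of the corresponding branches, (2) gives $\sum_{l<j\leq2l}e^{-|\eta_j|}\leq2t$. By Jensen's inequality, the average of $|\eta_j|$ over these levels is at least $\log\{l/(2t)\}$, so
$$
\sum_{l<j\leq2l}\eta_j^2\geq m[\log\{m/(2t)\}]^2.
$$
The branches use distinct nodes at these levels. Since $[\log\{m/(2t)\}]^2\geq2$, condition (4) implies
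$$
k\leq\frac{2A(\log m)^2}{[\log\{m/(2t)\}]^2}. \tag{5}
$$

Let $H=\{u:\mu(u|n)\geq e^{-n/40}\}$. By (5) with $l=2m$ and $t=m/10$, the set $H$ is covered by at most $A(\log m)^2$ cylinders of length $2m$. Those with mass below $1/m$ have total mass at most $A(\log m)^2/m$. By (5) with $l=m$ and $t=\log m$, the others lie in a union $U$ of at most $3A$ cylinders of length $m$. Thus
$$
\mu(H\setminus U)\leq A(\log m)^2/m. \tag{6}
$$

*Step 2: dispersed mass rarely concentrates again.* Define a stopping time by $T=n$ on $H$, and by
$$
T(u)=\inf\{j>n:\mu(u|j)\geq e^{-j/80}\}
$$
outside $H$. For $j>n$, let $Q_j$ be the set of level $j$ nodes on which $T\geq j$. Each has mass at most $e^{-(j-1)/80}$.

Rank all level $j$ nodes by decreasing $|\eta_\epsilon|$, and let $s_\epsilon$ be the rank of $\epsilon$. Applying (3) to the first $s_\epsilon$ nodes gives
$$
\eta_\epsilon^2\leq2W_j^2/s_\epsilon+2\tau_j^2\log(2^{j+1}/s_\epsilon).
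$$
As $\sum_\epsilon1/s_\epsilon\leq j$, it follows that
$$
a_j:=\sum_{\epsilon\in Q_j}\mu(\epsilon)\eta_\epsilon^2\leq b_j+2\tau_j^2\sum_{\epsilon\in Q_j}\mu(\epsilon)\log(2^{j+1}/s_\epsilon), \tag{7}
$$
where $b_j=2jW_j^2e^{-(j-1)/80}$ is summable. In particular, $a_j\leq b_j+4j\tau_j^2$.

Put $\ell_j=\log\{2^j\mu(u|j)\}$, so that $\ell_j-\ell_{j-1}\leq|\eta_j|/2$. On $\{n<T<\infty\}$,
$$
\ell_T-\ell_n\geq T(\log2-1/80)-n(\log2-1/40)\geq T/80.
$$
On this event the Cauchy–Schwarz inequality gives
$$
T/40\leq\sum_{n<j\leq T}|\eta_j|\leq T\Big(\sum_{n<j\leq T}\eta_j^2/j\Big)^{1/2}.
$$
By Markov's inequality,
$$
\mu(n<T<\infty)\leq1600\sum_{j>n}a_j/j\leq1600\sum_{j>n}(b_j+4\tau_j^2).
$$
Together with (6), this yields
$$
\mu(\{T<\infty\}\setminus U)\leq\delta_m, \tag{8}
$$
where $\delta_m\to0$ does not depend on $\mu$.

*Step 3: the stopped measure has finite entropy.* Let $\nu$ have log-odds $\eta_j(u)$ where $T(u)\geq j$, and zero elsewhere. Then $\nu$ and $\mu$ agree on every cylinder of length $j$ on which $T\geq j$. Letting $j\to\infty$ shows that their restrictions to $\{T=\infty\}$ agree. Hence $\|\mu-\nu\|_{\rm TV}\leq\mu(T<\infty)$.

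Let $D_j$ be the Kullback–Leibler divergence of $\nu^j$ from $P_0$, so that $D_n\leq n\log2$. The divergence of a Bernoulli law with parameter $h(t)$ from the fair one vanishes at $t=0$ and has derivative $th'(t)$. It is therefore at most $t^2/8$, and the chain rule gives $D_j-D_{j-1}\leq a_j/8$ for $j>n$.

For a function $f$ of the first $j-1$ digits, Jensen's inequality gives $\int f\,d\nu\leq D_{j-1}+\log\int e^f\,dP_0$. Take $f=\frac12\log(2^{j+1}/s_\epsilon)$, which is nonnegative and satisfies
$$
\int e^f\,dP_0=2^{-(j-1)}\sum_{s\leq2^{j-1}}(2^{j+1}/s)^{1/2}\leq4.
$$
Since $\mu(\epsilon)=\nu(\epsilon)$ on $Q_j$, inequality (7) now gives $a_j\leq b_j+4\tau_j^2(D_{j-1}+2)$. Therefore
$$
D_j-D_{j-1}\leq(b_j+\tau_j^2)(D_{j-1}+2)\qquad(j>n).
$$
It follows that $D_j+2\leq C_m$ for a constant $C_m$ independent of $j$ and $\mu$.

For $J'>J\geq n$, the divergence of $\nu^{J'}$ from $\nu^J$ equals $D_{J'}-D_J$. By Pinsker's inequality, $(\nu^J)$ is Cauchy in total variation. Its limit agrees with $\nu$ on cylinders, so $\nu\ll P_0$ and
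$$
\|\nu-\nu^J\|_{\rm TV}^2\leq C_m\sum_{j>J}(b_j+\tau_j^2). \tag{9}
$$

*Step 4: conclusion.* By Step 3, the singular continuous part $\mu_c$ of $\mu$ is carried by $\{T<\infty\}$. By (8), its total mass is at most $3A\sup_u\mu_c(u|m)+\delta_m$. This tends to zero as $m\to\infty$, because $\mu_c$ has no atoms and $\{0,1\}^\infty$ is compact. Thus $\mu_c=0$.

Truncation does not increase total variation distance, so
$$
\|\mu-\mu^J\|_{\rm TV}\leq2\Big\{3A\sup_u\mu(u|m)+\delta_m\Big\}+\|\nu-\nu^J\|_{\rm TV}.
$$
For the second assertion, take the supremum over $\mu$, let $J\to\infty$ using (9), and then let $m\to\infty$ through the values satisfying (4). ∎

## Appendix C. Proofs of Theorem 1, Theorem 3(i) and Proposition 1

Take $\mathcal M=\{\mu_x:x\in\mathcal X\}$. Under the hypotheses of Theorem 1, Lemma 1(a) gives (3) almost surely, with $\tau_j=4\sigma_j$. Under those of Theorem 3(i) or Proposition 1, parts (b) and (c) give (3) with a positive constant sequence $W$, for which $K=0$. It therefore suffices to derive the conclusions of Theorem 1 from (3), with $W$ nondecreasing and $K<\infty$.

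Put $p_j=\exp\{-W_j/(K+1)^{1/2}\}$. This sequence is nonincreasing and has infinite sum. Hence $W_j\leq2(K+1)^{1/2}\log j$ infinitely often, and monotonicity gives $W_{4m}\leq3(K+1)^{1/2}\log m$ for infinitely many $m$. For large such $m$, (3) bounds the left-hand side of (4) by
$$
54(K+1)m(\log m)^2+16mk\sum_{j>m}\tau_j^2.
$$
Thus (4) holds, and Lemma 2 excludes singular continuous parts.

To count atoms, let $I=\{j:2j\tau_j^2\leq1\}$. Then $\sum_{j\notin I}1/j<\infty$, whereas Cauchy's condensation test gives $\sum_j\min(p_j,1/j)=\infty$. Consequently $\sum_{j\in I}p_j=\infty$. For large $j\in I$, (3) shows that any $K+1$ distinct nodes of level $j$ include one with
$$
|\eta_\epsilon|\leq W_j/(K+1)^{1/2}+1,\qquad\text{so that}\qquad e^{-|\eta_\epsilon|}\geq p_j/e. \tag{10}
$$
If some $\mu_x$ had $K+1$ atoms, their branches would eventually use distinct nodes. By (2), $\sum_je^{-|\eta_j|}$ would converge on every one of them, contradicting (10). This proves (i).

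If $K=0$, then (10) applies to every node of every large level in $I$. By (2), $\sup_x\sup_u\mu_x(u|m)\to0$, and the second assertion of Lemma 2 proves (ii). ∎

## Appendix D. Proofs of Theorem 2 and Theorem 3(ii)

The constructions rest on the familiar nested-interval argument for lacunary frequencies.

**Lemma 3.** *Let $f_1,f_2,\ldots$ be random, continuously differentiable, $2\pi$-periodic functions with values in finite-dimensional spaces, and let $\delta_i>0$. There are deterministic frequencies $\lambda_i$ such that, almost surely, for every sequence $(t_i)$, every open interval contains an $x$ with*
$$
\|f_i(\lambda_ix)-f_i(t_i)\|\leq\delta_i\quad\text{for all large }i.
$$

*Proof.* Choose $R_i\geq1$ such that $\operatorname{pr}(\sup\|f_i'\|>\delta_iR_i)\leq2^{-i}$. Put $\lambda_1=1$ and $\lambda_{i+1}=4\pi R_i\lambda_i$. Almost surely $\sup\|f_i'\|\leq\delta_iR_i$ for all large $i$. Every closed interval of length $4\pi/\lambda_i$ contains one of length $1/(R_i\lambda_i)=4\pi/\lambda_{i+1}$ whose left endpoint $x$ satisfies $\lambda_ix=t_i$ modulo $2\pi$. For large $i$, the required inequality holds throughout the smaller interval. Start inside the given open interval at a large index, and intersect the resulting nested intervals. ∎

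For $N\geq2$, put $L=(2\log N)^{1/2}$ and
$$
\xi(t)=N^{-1/2}\sum_{l=1}^N(A_l\cos lt+B_l\sin lt),
$$
where the coefficients are independent and standard normal. This process is stationary, and its values at the $N$ points $2\pi i/N$ are independent and standard normal. There is an absolute constant $C_0>0$ such that
$$
E\sup_t\xi(t)\leq L+C_0. \tag{11}
$$
The argument follows Salem & Zygmund (1954). Bernstein's inequality, $\sup|\xi'|\leq N\sup|\xi|$, bounds $\sup|\xi|$ by $1+1/L$ times its maximum over $M=\lceil\pi N(L+1)\rceil$ equally spaced points. That maximum has mean at most $\{2\log(2M)\}^{1/2}=L+O(1)$, which gives (11).

Let $N_j$ be the largest $N\geq2$ with $\sigma_j(L+C_0)\leq W_j$, when one exists. The corresponding $L_j$ satisfies
$$
L_j\geq W_j/\sigma_j-C_0-1. \tag{12}
$$
We call a level *active* if its log-odds have the form $\sigma_j\xi_\epsilon(\lambda x)$, with independent copies $\xi_\epsilon$ of degree $N_j$ and deterministic frequencies $\lambda$. At an *inactive* level, the log-odds are $N(0,\sigma_j^2)$ variables that do not depend on $x$. In both cases the variance is $\sigma_j^2$ and $w_j\leq W_j$.

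*Proof of Theorem 2.* Since $K\geq1$, we have $\sum_je^{-W_j}<\infty$. As $\sigma_j\to0$, for all large $j$ the integer $N_j$ exists, $L_j\geq W_j$ and $\sigma_jL_j\geq W_j-1$. Use one frequency for each active level, chosen by Lemma 3 with $f_j=(\sigma_j\xi_\epsilon)_\epsilon$ and $\delta_j=1$. The process is then homogeneous.

Suppose that at each large active level we prescribe $k_j$ nodes and one child of each, where
$$
\sum_{j\ \rm active}\exp(-W_j/k_j^{1/2})<\infty. \tag{13}
$$
Attach the sign $+$ to a prescribed node if the chosen child ends in 0, and $-$ otherwise. Put $z=L_j/k_j^{1/2}$, which exceeds 2 for large $j$ by (13). A standard normal variable exceeds $z-2$ with probability at least $\exp\{-(z-1)^2/2-1\}$. Since $N_j=\exp(k_jz^2/2)$, the expected number of points $2\pi i/N_j$ at which all the signed $\xi_\epsilon$ exceed $z-2$ is at least
$$
\exp\{k_j(z-3/2)\}\geq\exp(L_j/4).
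$$
The trials are independent. The probability that none succeeds is therefore at most $\exp(-e^{L_j/4})$, which is below $e^{-W_j}$ for large $j$. Almost surely there is a successful point $t_j$ at every large active level.

By Lemma 3, there is a dense set of $x$ at which, for all large active $j$, every chosen child has conditional probability at least
$$
h\{\sigma_j(z-2)-1\}\geq h(W_j/k_j^{1/2}-3). \tag{14}
$$
By (13), the product of the right-hand sides is positive.

For (i), make all large levels active. Prescribe the nodes and children on $K$ distinct sequences that are not eventually constant. Condition (13) holds with $k_j=K$, and (14) shows that each sequence is an atom.

For (ii), choose levels $j_i$, with $j_{i+1}\geq j_i+2$, such that
$$
\sigma_{j_i}^2\leq4^{-i},\qquad\sum_{j\geq j_i}\exp(-W_j/2^{i/2})\leq2^{-i}.
$$
Make these levels inactive and all other large levels active. Let $F$ be the set of sequences whose digits vanish outside $\{j_1,j_2,\ldots\}$, so that $P_0(F)=0$. For $j_i<j<j_{i+1}$, the set $F$ passes through $k_j=2^i$ nodes of level $j$. Prescribe these nodes and their children ending in 0. Then (13) holds. No mass leaves $F$ at the levels $j_i$, so (14) gives $\mu_x(F)>0$ on a dense set of $x$.

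At level $j_i$, the set $F$ passes through $2^{i-1}$ nodes. By Chebyshev's inequality and the Borel–Cantelli lemma, these all have $|\eta_\epsilon|\leq1$ for large $i$, almost surely. By (2), $F$ contains no atom of any $\mu_x$. This proves (ii).

Finally, Theorem 1 applied to a single predictor value shows that almost surely $G_x$ is absolutely continuous at every rational $x$. Total variation limits preserve absolute continuity, so the map is discontinuous at each point constructed above. ∎

*Proof of Theorem 3(ii).* Make level $j$ active when $W_j\geq(2C_0+4)\sigma_j$. Then $N_j$ exists and $\sigma_jL_j\geq W_j/2$ by (12). By (1), $\sum W_j^2$ diverges over the active levels.

Enumerate the active nodes individually. Apply Lemma 3 to the functions $\sigma_j\xi_\epsilon$, with tolerances $W_j/8$ and with $t_\epsilon$ a maximizer of $\xi_\epsilon$. The events $\Omega_\epsilon=\{\max\xi_\epsilon\geq L_j/2\}$ are independent. Their probabilities are bounded away from zero, because each maximum is at least that of $N_j$ independent standard normal variables. On a dense set of $x$, all but finitely many active nodes for which $\Omega_\epsilon$ occurs satisfy $\eta_\epsilon(x)\geq W_j/8$.

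Along any fixed branch, the sum of $\min(W_j^2,1)1_{\Omega_\epsilon}$ over active nodes diverges almost surely, by the three-series theorem. By Fubini's theorem, almost surely it diverges on $P_0$-almost every branch. At each $x$ in the dense set we therefore have
$$
\sum_j\min\{\eta_j(u)^2,1\}=\infty\quad\text{for }P_0\text{-almost every }u. \tag{15}
$$

We finish with the square-root argument of Kakutani (1948). Put $\alpha(t)=[\{1+\operatorname{sech}(t/2)\}/2]^{1/2}$. The sequence
$$
\{2^j\mu_x(u|j)\}^{1/2}\Big/\prod_{i\leq j}\alpha\{\eta_i(u)\}
$$
is a nonnegative $P_0$-martingale and so has a finite limit almost everywhere. By (15), its denominator tends to zero. Thus $2^j\mu_x(u|j)\to0$ almost everywhere, and $\mu_x$ is singular. ∎

## Appendix E. Proof of Proposition 2

Write $\eta_\epsilon(x)=\phi_j(x)^{\rm T}Z_\epsilon$, where $Z_\epsilon$ is standard normal in $\mathbb R^{r_j}$ and $\|\phi_j(x)\|\leq\sigma_j$. Then $w_j\leq\sigma_jr_j^{1/2}$. Theorem 1 applies with $W_j=\max(C,\kappa^{1/2}\log j)$ for a large constant $C$, and $K$ is the largest integer below $\kappa$.

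For attainment, let $k\geq1$ be this integer. Take $\sigma_j^2=2/(cj^2)$ and, for large $j$, $r_j=\lfloor\kappa cj^2(\log j)^2/2\rfloor$. Use constant designs at the remaining levels. Let $e_j$ be a smooth $2\pi$-periodic curve on the unit sphere of $\mathbb R^{r_j}$ that passes within $1/j$ of every point of the sphere. Put $\eta_\epsilon(x)=\sigma_je_j(\lambda_jx)^{\rm T}Z_\epsilon$, with frequencies from Lemma 3 and tolerances 1.

Prescribe $k$ branches as in the proof of Theorem 2(i). At a large level $j$, let $Z_1,\ldots,Z_k$ be their signed coefficient vectors, and put $S=\sum_iZ_i$ and $v=S/\|S\|$. Then
$$
v^{\rm T}Z_i=\|S\|/k+v^{\rm T}(Z_i-S/k).
$$
Since $Z_i-S/k$ is independent of $S$, the last term is normal with mean zero and variance at most 1. A standard normal vector $Z\in\mathbb R^r$ satisfies $E(\|Z\|-r^{1/2})^2\leq2$. By Chebyshev's inequality, outside an event of probability $O(j^{-2})$,
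$$
v^{\rm T}Z_i\geq(r_j/k)^{1/2}-2j,\qquad\|Z_i\|\leq r_j^{1/2}+j\qquad(i=1,\ldots,k).
$$
Choose $t_j$ with $\|e_j(t_j)-v\|\leq1/j$. By the Borel–Cantelli lemma and Lemma 3, on a dense set of $x$ the signed log-odds along all $k$ branches are at least $(\kappa/k)^{1/2}\log j-O(1)$. Since $\kappa>k$, each branch carries an atom. ∎

## Appendix F. Proof of Proposition 3

Put $\sigma_j^2=2/(cj^2)$, $\xi_\epsilon=\eta_\epsilon/\sigma_j$ and $\Delta_n=1/(n^5\lambda_n)$. Divide $[0,1]$ at the multiples of $\Delta_n$. On each resulting interval, the increments of a process $\xi_\epsilon$ of level at most $n$ have variance at most $2n^{-5}$. Comparison with Brownian motion shows that their expected supremum is $O(n^{-5/2})$. By Borell's inequality, the oscillation exceeds 1 with probability at most $2\exp(-n^5/C)$, for a constant $C$. There are $\exp[O\{n^3(\log n)^2\}]$ pairs of a node and an interval. Almost surely, therefore, all these oscillations are at most 1 for large $n$.

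Let $S$ be a set of $s$ nodes of levels at most $n$. At a grid point, $\|\xi_S\|$ exceeds $s^{1/2}+(2\log\lambda_n)^{1/2}+2(ns)^{1/2}$ with probability at most $\lambda_n^{-1}e^{-2ns}$. There are at most $2^{ns}$ such sets and $O(n^5\lambda_n)$ grid points. Combining a union bound with the oscillation bound, we find that almost surely, for all large $n$, all such $S$ and all $x$,
$$
\|\xi_S(x)\|\leq(2\log\lambda_n)^{1/2}+4(n|S|)^{1/2}. \tag{16}
$$

Covering $[0,1]$ by intervals of length $1/\lambda_j$ and applying Borell's inequality gives $w_j=O\{\sigma_j(1+\log\lambda_j)^{1/2}\}$. Lemma 1(a) thus gives (3) with polynomially bounded $W_j$. Taking $n=4m$ and $|S|\leq3mk$ in (16) bounds the left-hand side of (4) by $O\{m(\log m)^2+k\}$. Lemma 2 now excludes singular continuous parts.

Suppose that $\mu_x$ has $k$ atoms. By (2), on each of their branches only $O(n/\log n)$ levels $j\leq n$ have $|\eta_j|<\log n-\log\log n$. If $S$ consists of the nodes of these branches up to level $n$, then $|S|\leq kn$ and
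$$
\|\xi_S(x)\|^2\geq\{k-o(1)\}cn^3(\log n)^2/6.
$$
Comparison with (16) gives $k\leq\kappa$. If $\kappa<1$, the continuous functions $x\mapsto\sup_u\mu_x(u|m)$ therefore decrease to zero on $[0,1]$. By Dini's theorem they do so uniformly, and Lemma 2 gives regularity.

For the lower bound, fix $k<\kappa$ and $b\in(1,\kappa/k)$, and prescribe $k$ branches with signs as before. Starting at a large level inside a given rational interval, we construct nested closed intervals $I_j$ of length $\Delta_j$, each determined by the first $j$ levels. Place points $x_0<\cdots<x_N$ at spacing $j/\lambda_j$ across the left half of $I_{j-1}$. Then
$$
\log N=\{\kappa+o(1)\}cj^2(\log j)^2/4.
$$
By the Markov property, the level $j$ innovations $\xi_\epsilon(x_i)-e^{-j}\xi_\epsilon(x_{i-1})$ are independent $N(0,1-e^{-2j})$ variables, conditionally on the earlier levels. At a given $x_i$, all $k$ signed innovations exceed $b^{1/2}(\log j)/\sigma_j$ with probability
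$$
\exp[-\{kb+o(1)\}cj^2(\log j)^2/4].
$$
Since $kb<\kappa$, the probability that no point succeeds is at most $2^{-j}$ for large $j$. Let $I_j$ begin at the first successful point, or at $x_0$ if there is none.

Almost surely only finitely many levels fail. For large $j$, (16) gives $|\xi_\epsilon|\leq j^2$ at level $j$, and these processes oscillate by at most 2 on $I_j$. At the point $x\in\bigcap_jI_j$, the signed log-odds along every prescribed branch are therefore at least $b^{1/2}\log j-o(1)$. Each branch carries an atom because $b>1$. There are countably many rational intervals, so such points are almost surely dense. ∎
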